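# Jamming transition and fundamental diagram of a kinetic traffic model with driver-assist vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the equilibria of the space homogeneous Boltzmann-type Follow-the-Leader model of Piccoli, Tosin and Zanella without passing to its Fokker-Planck approximation. We assume bounded fluctuations and conditions on the parameters which hold in the quasi-invariant regime. Without driver-assist vehicles, every solution with finite mean headway tends to a complete jam. Speed alignment alone prevents this exactly above an explicit critical penetration rate, whereas control of the safety distance prevents it at every positive rate. For bounded mean headway we determine the equilibrium flux and the headway tail up to constant factors, uniformly up to the transition. At each positive penetration rate we also compute the quasi-invariant limit of the flux, uniformly in the traffic density. It is given by a cubic equation and increases strictly with the penetration rate. Thus the near independence of the flux from the penetration rate, predicted by the Fokker-Planck approximation, fails for the Boltzmann-type model near capacity.

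## 1 Introduction

A basic question about driver-assist vehicles is whether a small share of them can change the throughput of a road. Kinetic theory gives this question a precise form. One prescribes a controlled interaction between two vehicles, finds the resulting local equilibrium (the Maxwellian) and averages the speed against it. This yields the flux as a function of the density, namely the fundamental diagram, see e.g. [6, 18].

Piccoli, Tosin and Zanella [16] carried out this programme for interactions derived from the Follow-the-Leader models of [8]. A vehicle with headway $s$ travels at speed $s/(a+s)$, and each interaction includes a random fluctuation proportional to $s$. With probability $p$, the penetration rate, a control pulls the headway towards a desired distance $s_d(\rho)$, with weight $\mu$, and towards the headway of the leader, with weight $1-\mu$. In the quasi-invariant limit [4], in which $a\to\infty$, they obtain an inverse Gamma Maxwellian with Pareto index $3+2p$. The corresponding flux barely depends on $p$, a finding that they compare with the experiment [17].

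The speed law enters this computation twice. In the interactions the limit replaces it by its tangent $s/a$, while in the flux it is kept unchanged. We therefore ask: *what is the fundamental diagram of the Boltzmann-type model itself, and is it also insensitive to the penetration rate?*

Later work on headway-based models again computes equilibria in the quasi-invariant regime, with a different noise [19] or without noise [2]. The rigorous theory of one-dimensional Boltzmann-type equations deals mainly with linear or affine interactions [1, 14, 15]. There the equilibria are fixed points of a smoothing transform, and a single convex function governs both their existence [7, 12, 15] and their tails [10, 15]. For fixed parameters, implicit renewal theory gives the tails of some non-linear recursions as well [9, 11]. We are not aware of rigorous results on the equilibria of the model in [16] before the limit.

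This model has two linearisations, one at zero and one at infinite headway, and hence two candidate Pareto indices, $\kappa$ and $\alpha$. In the quasi-invariant limit they tend to $3+2p$ and $1+2p$ respectively. Under assumption (H) below, which covers the scaling of [16] with bounded noise, we show that existence and tails are governed by $\alpha$. Equilibria with finite positive mean exist if and only if $p\mu>0$, or $\mu=0$ and $p$ exceeds an explicit threshold $p_c$. Otherwise every solution with finite mean tends to a complete jam. For $a=10$ and symmetric two-point noise in that scaling, $p_c$ is about $9\%$.

The index $\kappa$ reappears as a critical exponent. If the rescaled mean headway $z$ is bounded, the equilibrium mean speed $u$ satisfies
$$u\asymp\min\left\{z,\ \big((\alpha-1)z\big)^{1/\kappa}\right\}$$
throughout the flowing phase. In particular, the flux vanishes at the transition like a power, whose exponent tends to $1/3$ in the quasi-invariant limit.

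Finally, for fixed $p>0$ we compute the quasi-invariant limit uniformly in the density. It confirms the Maxwellian of [16] when $s_d(\rho)\ll a$. However, for the function $s_d$ used there, the maximum flux is attained where $s_d(\rho)$ is of order $a$. In that range the Maxwellian is different. The rescaled limit capacity increases strictly with $p$ and behaves like $(p/8)^{1/4}$ for small $p$.

The plan of the paper is the following. Section 2 recalls the interactions and introduces the two indices. Section 3 treats the tails of the equilibria and the jamming transition. Section 4 estimates the flux. Section 5 is devoted to the quasi-invariant limit, and Section 6 discusses the scope of the results.

## 2 Controlled Follow-the-Leader interactions

The interaction of [16, Section 3] between a vehicle with headway $s$ and a leader with headway $s_*$ is
$$s'=s+\frac{\nu}{\nu+\Theta}\left(\frac1{a+s}-\frac1{a+s_*}\right)+\frac{\Theta}{\nu+\Theta}\big[\mu s_d(\rho)+(1-\mu)s_*-s\big]+s\eta,\qquad s_*'=s_*.$$
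Here $\nu>0$ is the cost of the control, $\mu\in[0,1]$ and $\Theta\sim\operatorname{Bernoulli}(p)$. The fluctuation $\eta$ is independent of $\Theta$ and centred, with variance $\sigma^2$. We set
$$y:=\frac sa,\quad z:=\frac{s_d(\rho)}a,\quad v(y):=\frac y{1+y},\quad \gamma:=\frac1{a^2},\quad \bar\theta:=\frac1{\nu+1},\quad\theta:=\bar\theta\,\Theta,\quad\lambda:=p\mu\bar\theta .$$
Then $v(y)$ is the speed, and the rule becomes
$$y'=A(y)+B(y_*)+C,\tag{1}$$
where
$$A(y):=(1+\eta-\theta)y-(1-\theta)\gamma v(y),\qquad B(y):=(1-\mu)\theta y+(1-\theta)\gamma v(y),\qquad C:=\mu\theta z.$$
Notice that
$$\mathbb E[A(y)+B(y)]=(1-\lambda)y,\qquad \mathbb EC=\lambda z.\tag{2}$$

Throughout the paper we assume that
$$\eta\text{ is bounded},\quad \gamma+\tfrac1\nu\le\tfrac12,\quad \eta\ge\gamma+\tfrac1\nu-1,\quad \mathbb P\big(\eta>\gamma+\tfrac1\nu\big)>0,\quad\sigma^2<2\gamma(1-\gamma).\tag{H}$$
The third condition is the admissibility condition of [16]. All of (H) holds for small $\epsilon$ in the quasi-invariant scaling
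$$a=\frac1{\sqrt\epsilon},\qquad\nu=\frac1\epsilon,\qquad\eta=\sqrt\epsilon\,\xi,\tag{3}$$
where $\xi$ is a fixed bounded centred random variable with unit variance.

Except when we refer to (3), we fix $a$, $\nu$, the law of $\eta$ and an arbitrary upper bound $\bar z$ for $z$. All constants, including $c,K>0$ and those implied by $\lesssim$ and $\asymp$, depend only on these data. In particular, they do not depend on $p$, $\mu$ or $z\in(0,\bar z]$.

The slopes of $A$ and $B$ at infinity and at zero are
$$A_\infty=1+\eta-\theta,\quad B_\infty=(1-\mu)\theta,\quad A_0=A_\infty-(1-\theta)\gamma,\quad B_0=B_\infty+(1-\theta)\gamma.$$
By (H) there are constants $\delta>0$ and $\Lambda\ge2$ such that
$$\delta\le A_0\le A'(y)\le A_\infty\le\Lambda,\quad 0\le B_\infty<B'(y)\le B_0\le\tfrac12,\quad B_0\ge\delta,\quad\mathbb P(A_0\ge1+\delta)\ge\delta.\tag{4}$$
As in the linear theory, we introduce $m_j(k):=\mathbb E[A_j^k+B_j^k]$ for $j\in\{0,\infty\}$, so that $m_j(1)=1-\lambda$. The two indices are
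$$\alpha:=\max\{k\ge1:m_\infty(k)\le1\},\qquad\kappa:=\max\{k\ge1:m_0(k)\le1\}.$$
With $h(x):=x\log x$ we also define
$$e_0:=\mathbb Eh(1+\eta),\qquad e_1:=\mathbb Eh(1+\eta-\bar\theta)+h(\bar\theta),\qquad p_c:=\frac{e_0}{e_0-e_1}.\tag{5}$$
Since $h$ is strictly convex and $h(0)=h(1)=0$, we have $e_0>0$ and $e_0>e_1$. Hence $p_c>0$, although $p_c$ may exceed $1$.

**Lemma 2.1.**

1. *The indices $\alpha,\kappa$ are bounded by a constant, and $m_\infty(\alpha)=m_0(\kappa)=1$. Moreover $m_\infty\ge1+c$ on $[\alpha+\frac12,\infty)$, $m_0(\kappa+1)\ge1+c$ and $\lambda\lesssim\alpha-1$.*
2. *We have $\kappa>2$, and $\kappa$ is a smooth function of $(p,\mu)\in[0,1]^2$.*
3. *We have $\alpha=1$ if and only if $p=0$, or $\mu=0$ and $p\le p_c$.*
4. *In the scaling (3), as $\epsilon\to0$, $\alpha\to1+2p$ and $\kappa\to3+2p$ uniformly in $p,\mu$, and $p_c\sim1/(4\log a)$.*

*Proof.* By (4), $m_j(k)\ge\delta(1+\delta)^k$, which bounds the indices. Also by (4), $|m_j'|\lesssim1$ and $m_j''\asymp1$ on bounded subsets of $[1,\infty)$. By maximality, $m_j=1$ and $m_j'\ge0$ at the corresponding index. Together with $\lambda=m_\infty(\alpha)-m_\infty(1)$, this gives the first claim.

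Let $w:=\theta+(1-\theta)\gamma\in[\gamma,\frac12]$. Then $A_0=1+\eta-w$ and $B_0\le w$, so
$$m_0(2)\le1+\sigma^2-2\mathbb E[w(1-w)]<1.$$
Thus $\kappa>2$ and $m_0'(\kappa)>0$, and the implicit function theorem applies.

By strict convexity, $\alpha=1$ if and only if $\lambda=0$ and $m_\infty'(1)\ge0$. When $\lambda=0$ we have $m_\infty'(1)=(e_0-e_1)(p_c-p)$, whence the third claim.

Finally, under (3), for each fixed $k>1$ and uniformly in $p,\mu$, we have $\mathbb EB_j^k=o(\epsilon)$ and
$$\mathbb EA_\infty^k=1+\tfrac{\epsilon k}2(k-1-2p)+o(\epsilon),\qquad\mathbb EA_0^k=1+\tfrac{\epsilon k}2(k-3-2p)+o(\epsilon).\tag{6}$$
Moreover $e_0\sim\epsilon/2$ and $e_0-e_1\sim\epsilon\log(1/\epsilon)$. The last claim follows. ∎

## 3 Boltzmann-type description and local equilibria

Let $\mathcal P_1$ be the set of probability measures on $[0,\infty)$ with finite mean, and let $W$ be the Wasserstein distance of order one. Since $W$ is the $L^1$ distance between tail functions, we may regard $\mathcal P_1$ as a closed convex subset of $L^1(0,\infty)$.

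For $g\in\mathcal P_1$, let $\mathcal Qg$ be the law of
$$Y':=A(Y)+B(Y_*)+C,$$
where $Y,Y_*$ have law $g$ and $Y,Y_*,\eta,\Theta$ are independent. If time is measured in units of the mean time between interactions, the homogeneous Boltzmann-type equation of [16, Section 4] reads
$$\partial_tg=\mathcal Qg-g.\tag{7}$$
An *equilibrium* is a fixed point of $\mathcal Q$ in $\mathcal P_1$. By (2), if $\lambda>0$ every equilibrium has mean $z$. If $\lambda=0$, then $C=0$ and (7) conserves the mean. In this case $s_d$ plays no role, and we write $z$ for the conserved mean.

### 3.1 Contraction properties

The map $\mathcal Q$ is weakly continuous. By (4), it is also non-decreasing in $g$ and in $z$ for the stochastic order. Monotonicity and (2) imply contractivity, in the spirit of Crandall and Tartar [5].

**Lemma 3.1.** *Equation (7) has a unique global solution for each $g_0\in\mathcal P_1$, and any two solutions satisfy*
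$$W(g_t,\tilde g_t)\le e^{-\lambda t}W(g_0,\tilde g_0).$$
*If $\lambda=0$, then $W(\mathcal Qg_t,g_t)\le2z/\sqrt{\pi t}$.*

*Proof.* Let $(Y,\tilde Y)$ be an optimal coupling of $g,\tilde g$, and let $(Y_*,\tilde Y_*)$ be an independent copy. Since $A$ and $B$ are increasing, (2) gives
$$W(\mathcal Qg,\mathcal Q\tilde g)\le\mathbb E|Y'-\tilde Y'|\le\mathbb E|A(Y)-A(\tilde Y)|+\mathbb E|B(Y_*)-B(\tilde Y_*)|=(1-\lambda)W(g,\tilde g).\tag{8}$$
The first statement follows by applying Picard iteration and Gronwall's inequality to $g_t=e^{-t}g_0+\int_0^te^{\tau-t}\mathcal Qg_\tau\,d\tau$. As for any Lipschitz differential equation, $g_t$ is the limit, as $n\to\infty$, of the $n$th iterate of the Euler map
$$g\mapsto(1-t/n)g+(t/n)\mathcal Qg.$$

We now use [3, Theorem 1]. It states that if $S$ is a non-expansive self-map of a convex subset $\mathcal K$ of a normed space, $\tau\in(0,1)$ and $x_i=(1-\tau)x_{i-1}+\tau Sx_{i-1}$, then
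$$\|x_n-Sx_n\|\le\frac{\operatorname{diam}\mathcal K}{\sqrt{\pi n\tau(1-\tau)}}.$$
For $\lambda=0$, take $S=\mathcal Q$ on the set of laws with mean $z$, whose diameter is at most $2z$. Choose $\tau=t/n$ and let $n\to\infty$. ∎

### 3.2 Tail of the headway distribution

Let $Y$ have an equilibrium law with mean $z\in(0,\bar z]$, and set
$$F(x):=\mathbb P(Y>x),\qquad T(x):=\mathbb E(Y-x)^+=\int_x^\infty F.$$
Since $Y'\ge A_0Y$, (4) gives $F((1+\delta)x)\ge\delta F(x)$. Hence
$$F(2x)\asymp F(x)>0\qquad\text{for all }x>0.\tag{9}$$

We need a tail estimate whose constants do not degenerate as $\alpha\to1$. We obtain it from a maximum principle for $T$.

**Proposition 3.2.** *If an equilibrium with mean $z\in(0,\bar z]$ exists, then $\alpha>1$ and $F(x)\asymp F(1)x^{-\alpha}$ for $x\ge1$.*

*Proof.* For a function $H$ on $(0,\infty)$ let
$$\Pi H(x):=\mathbb E\big[A_\infty H(x/A_\infty)+B_\infty H(x/B_\infty)\big],$$
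where the second term is zero if $B_\infty=0$. This operator is positive, has total mass $1-\lambda\le1$, and maps $x^{-j}$ to $m_\infty(1+j)x^{-j}$ for $j\ge0$. With $X_1:=A_\infty Y$ and $X_2:=B_\infty Y_*$ we have
$$\Pi T(x)=\mathbb E(X_1-x)^++\mathbb E(X_2-x)^+.$$

*Step 1.* We claim that there are constants $L\ge1$ and $x_0\ge2L$ such that
$$\Pi T(x+L)\le T(x)\le\Pi T(x-L)\qquad\text{for }x\ge x_0.\tag{10}$$
The left inequality follows from $Y'\ge X_1+X_2-1$ and the superadditivity of $y\mapsto(y-x-1)^+$.

For the right one, let $c_0:=1+\bar z$, so that $Y'\le X_1+X_2+c_0$. For $x\ge3c_0$,
$$(Y'-x)^+\le\sum_{i=1,2}\Big[(X_i-x)^++(X_{3-i}+c_0)\mathbf 1_{\{X_i>x/3\}}\Big].$$
We use $X_1\le\Lambda Y$, $X_2\le\Lambda Y_*$, independence and (9) to obtain $T(x)\le\Pi T(x)+KF(x)$. On the other hand,
$$\Pi T(x-L)-\Pi T(x)\ge L\,\mathbb P(X_1>x)\ge L\delta F(x).$$
It therefore suffices to take $L\ge K/\delta$.

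*Step 2.* If $\alpha>1$ put $\beta:=\alpha-1$. If $\alpha=1$ let $\beta\in(0,1]$ be arbitrary. Consider the barriers
$$H_\pm(x):=x^{-\beta}\big(1\pm\beta x^{-1/2}\big).$$
After enlarging $x_0$ independently of $\beta$, we have
$$H_\pm(x)\asymp x^{-\beta},\qquad\frac\beta2\le-\frac{xH_\pm'(x)}{H_\pm(x)}\le2\beta\qquad\text{for }x\ge x_0.\tag{11}$$
Moreover,
$$\Pi H_\pm(x)=m_\infty(1+\beta)x^{-\beta}\pm\beta\,m_\infty(\tfrac32+\beta)x^{-\beta-1/2}.$$
Replacing $x$ by $x\pm L$ changes this expression by $O(\beta x^{-\beta-1})$. By Lemma 2.1, $m_\infty(\frac32+\beta)\ge1+c$. Also $m_\infty(1+\beta)\ge1$, with equality if $\alpha>1$. Enlarging $x_0$ once more, we get for $x\ge x_0$
$$\Pi H_+(x+L)>H_+(x),\qquad\text{and, if }\alpha>1,\qquad\Pi H_-(x-L)<H_-(x).\tag{12}$$

*Step 3.* Let $N:=2\Lambda$ and $R\ge x_0$. We claim that
$$\frac{T(NR)}{H_+(R)}H_+(x)\le T(x)\le\frac{T(R)}{H_-(NR)}H_-(x)\qquad\text{for }x\ge R,\tag{13}$$
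where the right inequality is asserted only for $\alpha>1$. Both inequalities hold on $[R,NR]$ by monotonicity.

Let $D$ be the left member of (13) minus $T$. It is continuous and vanishes at infinity. If it were positive somewhere in $[R,\infty)$, it would attain a positive maximum over that interval at some $x>NR$. The quantities $\Pi D(x\pm L)$ involve only values of $D$ on $[R,\infty)$. Hence (10) and (12) would give $D(x)<\Pi D(x+L)\le D(x)$, a contradiction. The right inequality is proved in the same way, with $D$ equal to $T$ minus the right member and $x-L$ in place of $x+L$.

*Step 4.* Take $x=2NR$ in (13). By (11), the left inequality gives $T(2NR)\ge(2N)^{-2\beta}T(NR)$. Therefore, by (9),
$$RF(R)\lesssim T(NR)-T(2NR)\lesssim\beta\,T(NR).$$
If $\alpha=1$ we may let $\beta\to0$ and obtain $F(R)=0$, contrary to (9). Hence $\alpha>1$.

The right inequality now gives $T(2NR)\le2^{-\beta/2}T(R)$, so that
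$$\beta\,T(R)\lesssim T(R)-T(2NR)\lesssim RF(R).$$
Thus $RF(R)\asymp\beta T(R)\asymp\beta T(NR)$ for all $R\ge x_0$. Using (13) with $R=x_0$, we conclude that
$$xF(x)\asymp\beta T(x)\asymp F(x_0)x^{-\beta}\qquad\text{for }x\ge x_0.$$
By (9) we may replace $x_0$ with $1$. ∎

### 3.3 The jamming transition

**Theorem 3.3.** *Assume (H), let $p_c$ be given by (5), and let $g_t$ solve (7) with $g_0\in\mathcal P_1$.*

1. *If $p\mu>0$, there is a unique equilibrium $g^\infty$, and $W(g_t,g^\infty)\le e^{-\lambda t}W(g_0,g^\infty)$.*
2. *If $\mu=0$ and $p>p_c$, there is exactly one equilibrium with each mean $z>0$. It attracts, in the distance $W$, every solution with that mean.*
3. *If $p=0$, or if $\mu=0$ and $p\le p_c$, the only equilibrium is the Dirac mass at zero, and $g_t$ converges weakly to it. The mean speed tends to zero, although the mean headway is constant.*

*Proof.* The first statement follows from (8), Banach's fixed point theorem and Lemma 3.1. In the other two cases $\lambda=0$, so the family $(g_t)$ has constant mean and is tight. By Lemma 3.1 and the weak continuity of $\mathcal Q$, each of its weak limit points as $t\to\infty$ is an equilibrium with mean at most $z$.

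In the third case $\alpha=1$. By Proposition 3.2 every equilibrium has mean zero, and the statement follows.

In the second case $\alpha>1$. We first prove uniqueness. For two equilibria, equality holds throughout (8). Hence $A(Y)-A(\tilde Y)$ and $B(Y_*)-B(\tilde Y_*)$ almost surely do not have opposite signs. Since $A$ and $B$ are strictly increasing, $\mathbb P(Y>\tilde Y)\,\mathbb P(Y<\tilde Y)=0$. If the means agree, this forces $Y=\tilde Y$.

Next fix $1<k<\min\{\alpha,2\}$, so that $m_\infty(k)<1$. We use the elementary inequality
$$(x_1+x_2)^k\le x_1^k+kx_1^{k-1}x_2+x_2^k\qquad(x_1,x_2\ge0,\ 1\le k\le2).\tag{14}$$
Applying it twice to $Y'\le A_\infty Y+B_\infty Y_*+1$, and using $\mathbb EY^{k-1}\le z^{k-1}$, we get
$$\mathbb E(Y')^k\le m_\infty(k)\,\mathbb EY^k+K.$$
So, for every large $R$, the set of laws with mean $z$ and $k$th moment at most $R$ is invariant under $\mathcal Q$. It is convex and $W$-compact, hence also invariant under (7).

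A solution starting in this set therefore converges in $W$, along a sequence of times, to an equilibrium with mean $z$. Its distance from that equilibrium is non-increasing, so it converges as $t\to\infty$. Laws with finite $k$th moment are dense among those with mean $z$, and Lemma 3.1 extends the convergence to all initial data. ∎

*Remark 3.4.* The condition $p>p_c$ is the Kahane-Peyrière condition $m_\infty'(1)<0$, cf. [12, 15], for the linearisation at infinity. The linearisation at zero always satisfies the corresponding condition, because $\kappa>2$. The physical reason for the jam is that speeds are bounded, so they cannot close a very large gap against a noise proportional to that gap. The available space ends up in a vanishing fraction of the gaps. For $a=10$, $\nu=100$ and $\eta=\pm0.1$ with equal probabilities, (5) gives $p_c\approx0.090$.

*Remark 3.5.* By Proposition 3.2 and Lemma 2.1, if $0<p<\frac12$ and $\epsilon$ is small in (3), the equilibrium headway has infinite variance. The inverse Gamma approximation has the finite variance $s_d(\rho)^2/(1+2p)$.

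## 4 The fundamental diagram

Let $\alpha>1$ and let $Y$ have the equilibrium law with mean $z$. We write $V:=v(Y)$ for the speed, $M_k:=\mathbb EV^k$ for its moments and $u:=M_1$ for the mean speed. The flux is $q=\rho u$.

The mean speed is non-decreasing in $z$. Indeed, the Euler maps are monotone in $g$ and $z$, so the solutions starting from the Dirac masses at $z_1<z_2$ remain ordered, and so do their limits.

We now relate $u$ to the fraction $F(1)$ of vehicles with a large headway. This is where the linearisation at zero enters.

**Lemma 4.1.** *We have $u^\kappa\lesssim F(1)\lesssim u^\kappa+\mathbb EC^\kappa$.*

*Proof. Lower bound.* Let $V_*:=v(Y_*)$, so that $Y'\ge A_0V+B_0V_*$. For $k\ge2$,
$$v(x)^k\ge x^k-kx^{k+1},\qquad(x_1+x_2)^k\ge x_1^k+x_2^k+x_1^{k-1}x_2.$$
Hence stationarity gives
$$(m_0(k)-1)M_k+c\,uM_{k-1}\le KM_{k+1}\qquad\text{for }2\le k\le\kappa+1.$$
For $k=\kappa$, Jensen's inequality yields $u^\kappa\lesssim M_{\kappa+1}$. For $k=\kappa+1$ we obtain, for every $x>0$,
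$$M_{\kappa+1}\le KM_{\kappa+2}\le KxM_{\kappa+1}+KF(x).$$
Choosing $x=1/(2K)$ and using (9), we get $M_{\kappa+1}\lesssim F(1)$.

*Upper bound.* Define
$$\mathcal L\varphi(y):=\mathbb E[\varphi(A(y))+\varphi(B(y))]-\varphi(y).$$
For $y\le1$ and $1\le j\le\kappa+1$ we have $\mathcal Ly^j=(m_0(j)-1)y^j+O(y^{j+1})$. Let $k_0:=\max\{2,\kappa-1\}$. Since $1<k_0<\kappa$, continuity in $(p,\mu)$ and compactness give $m_0(k_0)\le1-c$.

We treat two cases together:
$$k=k_0,\quad k^+=k_0,\quad\phi(y)=y^{k_0};\qquad\qquad k=\kappa,\quad k^+=\kappa+1,\quad\phi(y)=y^\kappa-K_1y^{\kappa+1}.$$
Since $m_0(\kappa+1)\ge1+c$, we can choose a large constant $K_1$ and then a small constant $y_1\le1$ so that, in both cases,
$$\mathcal L\phi\le-c\,y^{k^+}\ \text{ on }[0,y_1],\qquad\phi'>0\ \text{ and }\ \phi''\asymp y^{k-2}\ \text{ on }(0,\Lambda y_1].$$

Let $y_0\in(0,y_1/2]$ be a constant lower bound for $A(y_1)$ and $B(y_1)$. Let $\ell$ be the affine function which agrees with $\phi$ at $y_0$ and $y_1$. Our test function is
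$$\varphi:=\phi\ \text{ on }[0,y_1],\qquad\varphi:=\ell\ \text{ on }[y_1,\infty).$$
By the convexity of $\phi$, we have $\varphi\le\phi$ on $[0,\Lambda y_1]$ and $\varphi\le\ell$ on $[y_0,\infty)$. Moreover $\ell(0)\le-c$ and $\ell'\asymp1$.

For $y\le y_1$ it follows that $\mathcal L\varphi\le\mathcal L\phi$. For $y\ge y_1$ it follows from (2) that $\mathcal L\varphi\le\mathcal L\ell=\ell(0)-\lambda\ell'y\le-c$. Thus
$$\mathcal L\varphi\le-c\,v^{k^+}\quad\text{on }[0,\infty).\tag{15}$$

The jump of $\varphi'$ at $y_1$ is negative, so $\varphi''\le Ky^{k-2}\mathbf 1_{\{y<1\}}$ in the sense of measures. Since $\min\{x,1\}\asymp v(x)$,
$$\varphi(x_1+x_2)-\varphi(x_1)-\varphi(x_2)=\int_0^{x_1}\!\big[\varphi'(x+x_2)-\varphi'(x)\big]dx\le K\big[v(x_1)^{k-1}v(x_2)+v(x_1)v(x_2)^{k-1}\big].$$
We apply this twice to the three terms of (1), using the subadditivity of $v$. Observe that $v(A(Y))\lesssim V$, $v(B(Y_*))\lesssim V_*$, $v(C)\le C$ and $\varphi(C)\lesssim C^k$, and that $V,V_*,C$ are independent.

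Set $\omega:=u+(\mathbb EC^\kappa)^{1/\kappa}$, so that $\mathbb EC^j\le\omega^j$ for $1\le j\le\kappa$. Together with (15), we obtain
$$\mathbb E\varphi(Y')-\mathbb E\varphi(Y)\le-cM_{k^+}+K\big(\omega M_{k-1}+\omega^k\big).\tag{16}$$
All terms are finite, because $\varphi$ grows linearly. At equilibrium the left-hand side vanishes.

For $k=k_0$, Hölder's inequality turns (16) into $M_{k_0}\lesssim\omega M_{k_0}^{1-1/k_0}+\omega^{k_0}$. Hence $M_{k_0}\lesssim\omega^{k_0}$ and, since $\kappa-1\le k_0$, also $M_{\kappa-1}\lesssim\omega^{\kappa-1}$. For $k=\kappa$, (16) then gives $F(1)\lesssim M_{\kappa+1}\lesssim\omega^\kappa$. ∎

**Theorem 4.2.** *Assume (H). Uniformly over all $(p,\mu)$ with $\alpha>1$ and all $z\in(0,\bar z]$,*
$$u\asymp\min\left\{z,\ \big((\alpha-1)z\big)^{1/\kappa}\right\},\qquad\mathbb P(Y>x)\asymp u^\kappa x^{-\alpha}\quad\text{for }x\ge1.$$

*Proof.* Let $\beta=\alpha-1$. By Proposition 3.2,
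$$z=\mathbb E\min\{Y,1\}+\int_1^\infty F\asymp u+\frac{F(1)}\beta.$$
With the lower bound of Lemma 4.1, this gives $u\lesssim z$ and $u^\kappa\lesssim\beta z$.

Conversely, $\mathbb EC^\kappa\le\lambda z^\kappa\lesssim\beta z^\kappa$ by Lemma 2.1. The upper bound of Lemma 4.1 therefore yields
$$z\le K\left(u+\frac{u^\kappa}\beta+z^\kappa\right).$$
Since $\kappa>2$, the last term can be absorbed when $z$ is at most a small constant $z_0$. This proves the lower bound on $u$ for $z\le z_0$. For $z_0\le z\le\bar z$ it follows from the monotonicity of $u$ in $z$.

Finally, $\mathbb EC^\kappa\lesssim\beta z^\kappa\lesssim\min\{z^\kappa,\beta z\}\asymp u^\kappa$. Hence $F(1)\asymp u^\kappa$, and Proposition 3.2 gives the tail. ∎

**Corollary 4.3.** *Assume (H) and fix $z>0$ and $\mu$, on which the constants may now depend.*

1. *If $\mu>0$, then $u\asymp p^{1/\kappa_0}$ as $p\to0^+$, where $\kappa_0$ is the value of $\kappa$ at $p=0$.*
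2. *If $\mu=0$ and $p_c<1$, then $u\asymp(p-p_c)^{1/\kappa_c}$ as $p\to p_c^+$, where $\kappa_c$ is the value of $\kappa$ at $p=p_c$.*

*In the scaling (3), both exponents tend to $1/3$ as $\epsilon\to0$.*

*Proof.* At $(k,p)=(1,0)$ we have $m_\infty=1$, $\partial_km_\infty=e_0$ and $\partial_pm_\infty=-\mu\bar\theta$. In the first case the implicit function theorem gives $\alpha-1\sim p\mu\bar\theta/e_0$. In the second case, $m_\infty(1)=m_\infty(\alpha)$ and $m_\infty''\asymp1$ give $\alpha-1\asymp-m_\infty'(1)\asymp p-p_c$.

Since $\kappa$ is Lipschitz continuous in $p$, replacing it by its limit in Theorem 4.2 changes the estimate by a bounded factor. The last assertion follows from Lemma 2.1. ∎

*Remark 4.4.* The jam develops slowly when $z$ is small, so a simulation may not reveal it. Let $\lambda=0$ and start from the Dirac mass at $z\le1$. Inequality (16) used neither stationarity nor $\alpha>1$. Its left-hand side is $\frac d{dt}\int\varphi\,dg_t$, and $\omega\le z$.

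For $k=k_0$, Young's inequality gives $\int_0^tM_{k_0}\lesssim(1+t)z^{k_0}$. Since $zM_{\kappa-1}\le z^\kappa+z^{\kappa-k_0}M_{k_0}$, the case $k=\kappa$ gives $\int\varphi\,dg_t\lesssim(1+t)z^\kappa$. As $y-v(y)\le y/4+K\varphi(y)$, the mean speed stays above $z/2$ as long as $1+t\le cz^{1-\kappa}$.

## 5 Quasi-invariant limit at all densities

We now adopt the scaling (3) and fix $p\in(0,1]$ and $\mu\in[0,1]$. For small $\epsilon$ we have $\alpha>1$, so there is one equilibrium for each $z>0$. We denote its mean speed by $u_\epsilon(z)$. Keeping $\rho$ fixed as $\epsilon\to0$, as in [16], means that $z\to0$. To describe the whole fundamental diagram we let $z$ vary freely.

### 5.1 Local equilibrium distribution

Put $r:=2p$. For $\zeta>0$, consider the probability density
$$G(y)\propto\frac{(1+y)^2}{y^{4+r}}\,e^{-\zeta/y},\qquad y>0.\tag{17}$$
From $\int_0^\infty y^{-j-1}e^{-\zeta/y}dy=\Gamma(j)\zeta^{-j}$ we find that its mean $z$ and its mean speed $U$ are
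$$z=\frac\zeta r\cdot\frac{(\zeta+r)^2+r}{(\zeta+r+1)^2+r+1},\qquad U=\frac{\zeta(\zeta+r+1)}{(\zeta+r+1)^2+r+1}=\frac\zeta2-pz.\tag{18}$$
Increasing $\zeta$ multiplies $G$ by a strictly increasing function of $y$, so $z$ increases strictly with $\zeta$, from $0$ to $\infty$. For given $z>0$, the first relation in (18) is thus a cubic equation with exactly one positive root $\zeta$. We write $G_{p,z}$ and $U(p,z)$ for the corresponding density and mean speed.

**Theorem 5.1.** *Fix $p\in(0,1]$ and $\mu\in[0,1]$, and let $\epsilon\to0$ in (3). Let $Y_\epsilon$ have the equilibrium law with mean $z_\epsilon>0$.*

1. *If $z_\epsilon\to z\in(0,\infty)$, the law of $Y_\epsilon$ converges in $W$ to $G_{p,z}$.*
2. *If $z_\epsilon\to0$, the law of $Y_\epsilon/z_\epsilon$ converges in $W$ to the inverse Gamma law with shape $3+2p$ and unit mean.*
3. *The mean speed converges uniformly in relative error:*
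$$\sup_{z>0}\left|\frac{u_\epsilon(z)}{U(p,z)}-1\right|\to0.$$

*Proof.* Let $X:=Y_\epsilon/z_\epsilon$ and $w_z(x):=x/(1+zx)$. Then $\mathbb EX=1$, and (1) becomes
$$X'=(1+\sqrt\epsilon\,\xi)X+\Delta,\qquad\Delta:=(1-\theta)\epsilon\big[w_{z_\epsilon}(X_*)-w_{z_\epsilon}(X)\big]+\theta\big[\mu+(1-\mu)X_*-X\big].$$

*Compactness.* Fix $1<k<\min\{2,1+2p\}$. For small $\epsilon$ we have $k<\alpha$, so $\mathbb EX^k<\infty$ by Proposition 3.2. Since $X'\le A_\infty X+\epsilon(1+2X_*)$, inequality (14) and the inequalities of Jensen and Minkowski give
$$\mathbb EX^k\le\big[\mathbb EA_\infty^k+(3\epsilon)^k\big]\mathbb EX^k+3k\epsilon.$$
By (6), $\mathbb EX^k$ is bounded uniformly in $z_\epsilon$ and in small $\epsilon$. The laws of $X$ are therefore uniformly integrable, hence relatively compact for $W$.

*Identification of the limit.* Suppose that $z_\epsilon\to z\in[0,\infty)$. Let $g$ be a limit point of these laws, which has unit mean. For $\varphi\in C_c^\infty(\mathbb R)$ and $\tilde X:=(1+\sqrt\epsilon\,\xi)X$, stationarity gives
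$$0=\mathbb E\frac{\varphi(\tilde X)-\varphi(X)}\epsilon+\mathbb E\frac{\varphi(\tilde X+\Delta)-\varphi(\tilde X)}\epsilon.$$
Average first over $\xi$ and $\Theta$. The first quotient then converges uniformly to $\frac12X^2\varphi''(X)$. The second is bounded by $2\|\varphi'\|_\infty(1+X+X_*)$ and converges locally uniformly to
$$\varphi'(X)\big[w_z(X_*)-w_z(X)+p(\mu+(1-\mu)X_*-X)\big].$$
By uniform integrability,
$$\int\Big[\tfrac12x^2\varphi''(x)+\big(b-w_z(x)-px\big)\varphi'(x)\Big]dg(x)=0,\qquad b:=p+\int w_z\,dg>0.\tag{19}$$

Every function in $C_c^\infty(0,\infty)$ agrees on $[0,\infty)$ with some such $\varphi'$. Hence $(x^2g)'=2(b-w_z-px)g$ in the sense of distributions on $(0,\infty)$. There $g$ is thus a multiple of
$$(1+zx)^2x^{-4-2p}e^{-2b/x}.$$
After integration by parts, this density contributes zero to (19) for every $\varphi$. Taking $\varphi'(0)\ne0$ shows that $g$ has no atom at zero.

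The mean of the normalised density increases strictly with $b$, so the unit mean determines $b$. The limit point is therefore unique. For $z>0$ the change of variable $y=zx$ gives $G_{p,z}$, and for $z=0$ we get the inverse Gamma law.

*Uniformity.* It suffices to show that $u_\epsilon(z_\epsilon)/U(p,z_\epsilon)\to1$ whenever $z_\epsilon\to z\in[0,\infty]$. For $0<z<\infty$ this follows from the first statement and the continuity of $U$.

For $z=0$, uniform integrability gives $u_\epsilon(z_\epsilon)/z_\epsilon=\mathbb Ew_{z_\epsilon}(X)\to1$, and (18) gives $U(p,z_\epsilon)/z_\epsilon\to1$.

For $z=\infty$, (18) gives $U(p,z_\epsilon)\to1$. By monotonicity, $\liminf u_\epsilon(z_\epsilon)\ge U(p,z')$ for every finite $z'$. Since $u_\epsilon\le1$, also $u_\epsilon(z_\epsilon)\to1$. ∎

### 5.2 The role of the penetration rate

Let $\hat U(p,z)$ be the mean of $v$ under the inverse Gamma density $\hat G_{p,z}\propto y^{-4-2p}e^{-2(1+p)z/y}$. The flux computed in [16, Section 4.3] is $\rho\,\hat U(p,s_d(\rho)/a)$.

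**Proposition 5.2.** *For each $z>0$, the function $p\mapsto U(p,z)$ is strictly increasing on $(0,1]$, and $U(p,z)<\hat U(p,z)$. Moreover $U(p,z)\sim(pz/2)^{1/3}$ as $p\to0^+$.*

*Proof.* We use the classical crossing argument of [13]. Let $G_1,G_2$ be positive densities with the same mean, such that $y^2(\log(G_2/G_1))'$ is strictly decreasing. Equality of masses and means forces $G_2-G_1$ to change sign at least twice. The hypothesis then implies that it does so exactly twice, with pattern $-,+,-$. If $\ell$ is the chord of the strictly concave function $v$ through the two crossing points, then
$$\int v\,(G_2-G_1)=\int(v-\ell)(G_2-G_1)>0.$$

For $G_i=G_{p_i,z}$ with $p_1<p_2$, we have $y^2(\log(G_2/G_1))'=\text{const}-2(p_2-p_1)y$. For $G_1=G_{p,z}$ and $G_2=\hat G_{p,z}$, the same quantity equals $\text{const}-2y^2/(1+y)$. This proves both comparisons.

Finally, let $p\to0$. The root $\zeta=2U+rz$ is bounded, and (18) reads
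$$\zeta^3+2r\zeta^2+r(1+r)\zeta=rz\big[(\zeta+r+1)^2+r+1\big].$$
Hence $\zeta\to0$, and then $\zeta^3/r\to2z$. It follows that $U\sim\zeta/2\sim(pz/2)^{1/3}$. ∎

We conclude with the capacity, namely the maximum flux, for the desired distance used in [16].

**Corollary 5.3.** *Let $p,\mu>0$, $s_d(\rho)=(1/\rho-1)^2$ and $q_\epsilon(\rho):=\rho\,u_\epsilon(s_d(\rho)/a)$. Then, in the scaling (3),*
$$\lim_{\epsilon\to0}\sqrt a\sup_{0<\rho<1}q_\epsilon(\rho)=\mathcal C(p):=\max_{z>0}\frac{U(p,z)}{\sqrt z}.$$
*The function $\mathcal C$ is strictly increasing, and $\mathcal C(p)\sim(p/8)^{1/4}$ as $p\to0^+$.*

*Proof.* With $z=s_d(\rho)/a$ we have $\sqrt a\,q_\epsilon=u_\epsilon(z)/(a^{-1/2}+\sqrt z)$, so the limit follows from Theorem 5.1. Since $U\le\min\{z,1\}$, the maximum is attained. It is then strictly increasing in $p$ by Proposition 5.2.

By (18),
$$\frac{U^2}z=\frac{(\zeta+r+1)^2}{(\zeta+r+1)^2+r+1}\cdot\frac{r\zeta}{(\zeta+r)^2+r}.\tag{20}$$
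Put $\zeta=\tau\sqrt r$. Then $U^2/(z\sqrt r)$ is bounded by $\tau/(1+\tau^2)$ and converges locally uniformly to $\tau/(2(1+\tau^2))$ as $r\to0$. Its maximum therefore tends to $\frac14$, that is, $\mathcal C(p)^2\sim\sqrt{p/8}$. ∎

Maximising the rational function (20) numerically gives the following rounded values.

| $p$ | 1% | 5% | 10% | 50% | 100% |
|---|---|---|---|---|---|
| $\mathcal C(p)$ | 0.19 | 0.28 | 0.32 | 0.42 | 0.45 |

For comparison, Jensen's inequality in the variables $y$ and $1/y$ gives
$$\frac z{z+3/2}\le\hat U(p,z)\le\frac z{z+1}.$$
The rescaled limit capacity of the inverse Gamma approximation thus lies between $1/\sqrt6\approx0.41$ and $1/2$ for every $p\in[0,1]$.

*Remark 5.4.* At fixed $\rho$ and $p>0$, both fluxes are asymptotic to $\rho s_d(\rho)/a$, which does not depend on $p$. In this range the conclusion of [16] is confirmed. However, since $u_\epsilon\le\min\{z,1\}$, Corollary 5.3 shows that the capacity is approached only for $z$ of order one. There the speed law cannot be linearised, however small $\epsilon$ is.

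## 6 Conclusions

We have shown that, under (H), the Boltzmann-type model of [16] needs driver-assist vehicles in order to sustain a flow at equilibrium. Its linearisation at large headways determines the threshold and the Pareto index, while its linearisation at small headways determines the exponent with which the flux vanishes. In the quasi-invariant limit the fundamental diagram is explicit. For the desired distance of [16], its capacity grows by about $60\%$ between $5\%$ and full penetration.

These results concern the model and do not contradict the field observations of [17]. They stem from a noise which remains proportional to the headway where the speed has saturated, and they suggest that this feature should be tested against data before the model is used to assess throughput. We have treated the local equilibrium problem only. A rigorous passage from the inhomogeneous equation to the conservation law with this flux remains open, as do the exact constants in Corollary 4.3 and the rate at which the jam forms.
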